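# Common input suppresses mean-field chaos only through synchrony in Gaussian rate networks with equal row sums

Claude

*Autonomous unpublished manuscript*

## Abstract

Input shared by all neurons is poor at suppressing chaos in balanced rate networks, and this has been attributed to its cancellation by inhibitory feedback. We prove that there is a second obstruction, which no amplitude overcomes. We study Gaussian couplings and take the large-network limit before the long-time limit. If every neuron receives the same total synaptic weight, a bounded common input of any amplitude and waveform can make perturbations decay only by synchronizing the network. This holds for every Lipschitz transfer function when the mean feedback has fixed strength, and for threshold-linear networks in the tightly balanced limit. For the latter, we obtain the exact phase diagram under every periodic input: with equal row sums, the network is chaotic if and only if the gain times the fraction of time it is active exceeds one. For tightly balanced threshold-linear networks with independent couplings, we prove that at each fixed frequency there is a gain above which no amplitude of sinusoidal common input suppresses chaos.

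## Introduction

Strongly coupled random rate networks generate chaotic activity [1]. External input can suppress this chaos [2–4], leaving responses that differ between neurons but repeat from trial to trial. Target-based learning methods depend on both properties [5, 6]. It therefore matters which inputs can produce such a state.

Engelken, Ingrosso, Khajeh, Goedeke and Abbott [7] found that balanced networks resist common input, because inhibition cancels most of it. They introduced a non-stationary dynamic mean-field theory (DMFT) and solved it numerically. They also derived a quasi-static approximation, which predicts that slow input fails at every amplitude when the gain is large. This leaves open what common input can achieve, with an arbitrary waveform, once it is strong enough to survive the cancellation.

We show that the answer depends on the row sums of the coupling matrix. Row-sum constraints have been studied for their effects on spectra and on coherent fluctuations [8–10]. Two works are closest to ours. Culp and Nicola [11] observed that a network with zero row sums has a synchronous solution under common input, and computed its local stability. Their analysis does not address other attractors. Takasu, Gast and Kennedy [12] studied undriven networks with stationary DMFT. They showed that variable row sums turn the mean rate into a self-generated input that opposes chaos. We use their family of couplings and this interpretation.

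Our central result is an inequality that bounds the differences between neurons by the sensitivity of the network to perturbations. It requires neither stationarity nor a solution of the DMFT equations. With equal row sums, it excludes stable asynchronous responses to common input. For tightly balanced threshold-linear networks, it also yields the exact critical amplitude when row sums are equal. With the independent couplings of [7], it shows that sinusoidal input of any fixed frequency fails at every amplitude once the gain is large enough.

All results concern Gaussian couplings and the mean-field Lyapunov exponent. We derive the non-stationary DMFT rigorously from the network equations.

## Results

We measure time in units of the neuronal time constant and study

$$
\dot h_i=-h_i+\sum_{j=1}^N J_{ij}\phi(h_j)+\sqrt K\,I(t),\qquad
J_{ij}=-\frac{\sqrt K J_0}{N}+gW_{ij}+\frac{\kappa-g}{N}\sum_{l=1}^N W_{il}. \tag{1}
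$$

The $W_{ij}$ are independent $\mathcal N(0,1/N)$ variables, $g>0$ is the gain, and the common input $I$ is bounded and measurable. The parameter $\kappa\ge0$ is the standard deviation of the row sums of $J$. Thus $\kappa=0$ gives equal row sums, and $\kappa=g$ gives independent couplings. We consider two regimes.

- **Fixed feedback.** $K$ is fixed, $J_0$ is real, and $\phi$ is any Lipschitz function. By rescaling the couplings we take $|\phi'|\le1$.
- **Tight balance.** $K\to\infty$ with $N$, $J_0>0$, and $\phi(x)=x_+=\max(x,0)$.

The model of [7] is the tightly balanced case with $K=N$ and $\kappa=g$.

The initial state is $h(0)=m_0+\sigma_0\xi$ with $\sigma_0>0$. A replica $h^\theta$ has the same couplings and input, and starts from $m_0+\sigma_0(\xi\cos\theta+\xi'\sin\theta)$. Here $\xi,\xi'$ are standard Gaussian vectors, independent of each other and of $W$. The case $\theta=\pi/2$ is an independent trial. Writing $\operatorname{Var}_N$ for the variance across neurons, we define

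$$
\sigma(t)^2=\lim_{N\to\infty}\operatorname{Var}_N h(t),\qquad
\chi(t)=\lim_{\theta\to0}\lim_{N\to\infty}\frac{\operatorname{Var}_N[h^\theta(t)-h(t)]}{\operatorname{Var}_N[h^\theta(0)-h(0)]},\qquad
\lambda_1=\liminf_{t\to\infty}\frac{\ln\chi(t)}{2t}. \tag{2}
$$

The limits in $N$ exist in probability, and $\lambda_1$ is the largest Lyapunov exponent computed by the DMFT of [7] (Materials and Methods). We call the network *chaotic* if $\lambda_1>0$, and say that it *synchronizes* if $\sigma(t)\to0$.

The DMFT represents the rates as $\phi(m(t)+\sigma(t)Z)$, with $Z$ standard Gaussian. We write $\nu(t)$ for their mean and $\beta(t)=\langle\phi'(m(t)+\sigma(t)Z)\rangle$ for the mean slope.

### Chaos suppression requires synchrony when row sums are equal

**Theorem 1.** *Let $\kappa=0$, in either regime, with any bounded common input.*

*(a) For all $t$,*

$$
\sigma(t)^2\le\sigma_0^2\,\chi(t). \tag{3}
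$$

*In particular, if perturbations decay, the network synchronizes at least as fast. Moreover, the covariance across neurons between the currents of two independent trials tends to zero as $N\to\infty$, at every pair of times.*

*(b) Suppose $\liminf_{t\to\infty}\sigma(t)>0$. Then $\lambda_1\ge0$, and $\lambda_1>0$ if $\limsup_{t\to\infty}\frac gt\int_0^t|\beta|<1$. If $\phi$ is nondecreasing and $\sigma$ is bounded, this upper limit is always at most $1$.*

*(c) Suppose $\liminf_{t\to\infty}\sigma(t)>0$ and that $m$ and $\sigma$ are bounded. If $\phi$ is convex, nondecreasing and not affine, then $\lambda_1>0$.*

The theorem includes the case $J_0=0$, where nothing cancels the input. The obstruction is therefore distinct from the cancellation found in [7].

### Exact phase diagram under tight balance

Under tight balance, the population rate is an explicit function of the input history. Let $A(t)=\int_0^te^sI(s)\,ds$. We prove that

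$$
\nu(t)=\begin{cases}I(t)_+/J_0&\text{if }A(t)=\max_{0\le s\le t}A(s),\\[2pt]0&\text{otherwise.}\end{cases} \tag{4}
$$

This extends the balance equation $\nu=I/J_0$ to inputs that change sign. After a negative episode, the network stays silent until $A$ regains its previous maximum.

For periodic $I$, the rate $\nu$ is periodic after the first period. We define the *duty cycle* $D$ as the fraction of each later period in which $\nu>0$. It does not depend on $g$ or $\kappa$.

**Theorem 2.** *Consider a tightly balanced network with any bounded periodic input.*

*(a) For every $\kappa$, $\lambda_1\le gD-1$. If $gD<1$, the limiting variance of the difference between independent trials decays exponentially. If in addition $\kappa=0$, the network synchronizes and $\lambda_1=gD-1$.*

*(b) If $gD>1$, there is $\kappa_0>0$, depending on $g,J_0,\sigma_0$ and the input, such that $\lambda_1>0$ and $\inf_t\sigma(t)>0$ for all $\kappa\in[0,\kappa_0]$.*

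*In particular, a network with equal row sums is chaotic if and only if $gD>1$.*

The value $gD-1$ is what the local calculation of [11] gives along the synchronous solution. Theorem 2 shows that its zero is the boundary of chaos, for every initial spread $\sigma_0$. With equal row sums, no stable asynchronous phase lies between synchrony and chaos.

**Corollary 1.** *Under tight balance, let $g>1$ and $I(t)=I_0+\alpha\sin2\pi ft$, with $I_0,f>0$ and $\alpha\ge0$. Put $\ell=(1-1/g)/f$ and*

$$
U=\int_0^\ell e^s(1-\cos2\pi fs)\,ds,\qquad V=\int_0^\ell e^s\sin2\pi fs\,ds,\qquad
\alpha^{\rm crit}=\begin{cases}I_0\sqrt{1+U^2/V^2}&V>0,\\ \infty&V\le0.\end{cases} \tag{5}
$$

*If $\alpha>\alpha^{\rm crit}$, then $\lambda_1<0$ for every $\kappa$. If $\alpha<\alpha^{\rm crit}$, then $\lambda_1>0$ for $\kappa=0$ and for all sufficiently small $\kappa$.*

In the units of [7], the modulation amplitude is $I_1=\sqrt N\alpha$. Thus $\sqrt N\alpha^{\rm crit}$ is the exact critical amplitude for equal row sums, and an upper bound for independent couplings.

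For $1<g<2$ and $f\to0$, Eq 5 tends to $I_0\sec(\pi(g-1)/g)$. This is the quasi-static expression of [7], with $g-1$ in place of the exponent at constant input. For $f\to\infty$, the ratio $U/V$ tends to $(\psi-\sin\psi)/(1-\cos\psi)$, where $\psi=2\pi(1-1/g)$. Since $K\to\infty$ first, this limit describes frequencies below the crossover of order $\sqrt N$ reported in [7].

### Results in networks with independent couplings

When $\kappa=g$, the row sums convert the population rate into a neuron-specific drive, and Theorem 1 does not apply. At large gain, however, this drive is too weak unless the population rate is strongly intermittent.

**Theorem 3.** *Fix $L>0$ and let $\gamma=e^{-2L}/64$. There is $g_*(L)$ with the following property. Consider a tightly balanced network with $\kappa=g\ge g_*(L)$, and any bounded input, periodic or not, such that*

$$
\int_t^{t+L}\nu(s)\,ds\ \ge\ g^{-\gamma}\sup_s\nu(s)>0\qquad\text{for all sufficiently large }t. \tag{6}
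$$

*Then $\lambda_1\ge1/(12\ln g)$.*

Some condition like Eq 6 is needed. By Theorem 2, positive rectangular pulses of period $L$ and duty cycle $1/(2g)$ give $\lambda_1\le-1/2$. So $\gamma$ cannot be replaced by any exponent above $1$.

**Corollary 2.** *For every $f>0$ there is a gain above which the tightly balanced network with independent couplings is chaotic under $I(t)=I_0+\alpha\sin2\pi ft$, for all $I_0>0$ and all $\alpha\ge0$.*

The failure of arbitrarily strong input, predicted in [7] for slow modulation, therefore occurs at every fixed frequency.

## Discussion

We have separated two reasons why common input controls a random network poorly. Inhibitory cancellation sets the scale of the amplitude required. The row sums restrict what can be achieved at any amplitude. When they are equal, a common signal cannot produce a response that is both stable and heterogeneous.

This bears on learning. A teacher network with equal row sums, stabilized by common input, supplies target currents that become identical across neurons in mean square. Raising the amplitude cannot give diverse and stable targets. This supports the proposal of [7] to use neuron-specific phases or input weights.

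Several questions remain open. We make no claim about infinite times at fixed $N$, or about non-Gaussian couplings. For sigmoidal transfer functions, Theorem 1 leaves the possibility of an asynchronous state with $\lambda_1=0$ when the mean slope is exactly critical. For independent couplings, we do not determine the critical amplitude at moderate gain, and the threshold $g_*(L)$ produced by our proof is very large.

## Materials and Methods

Angular brackets denote an average over neurons or an expectation. We put $\|v\|_p=\langle|v|^p\rangle^{1/p}$ and $\|v\|=\|v\|_2$. Time arguments are sometimes written as subscripts. For functions and kernels on $[0,\infty)$, we write

$$
(v\otimes w)(t,s)=v_tw_s,\qquad e_u(t)=e^{-(t-u)}\mathbf 1_{t\ge u},\qquad
\mathcal G[q](t,s)=\int_0^t\!\!\int_0^s e_u(t)e_{u'}(s)\,q(u,u')\,du'du .
$$

Products of kernels are pointwise.

### Non-stationary dynamic mean-field theory

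Write $h=m+x$, with $m(0)=m_0$ and $x(0)=\sigma_0\xi$. Put $r=\phi(h)$, $\nu_N=\langle r\rangle$ and $\Gamma r=g(r-\langle r\rangle)+\kappa\langle r\rangle$. Eq 1 becomes

$$
\dot m=-m+\sqrt K(I-J_0\nu_N),\qquad \dot x=-x+W\Gamma r. \tag{7}
$$

**Proposition 1.** *The limits defining $\sigma$ and $\chi$ exist. There is a centered Gaussian process $x_t$ with covariance $c(t,s)$, and rates $r_t=\phi(m_t+x_t)$ with mean $\nu_t$ and covariance $C^\phi(t,s)$, such that $\sigma_t^2=c(t,t)$ and*

$$
c=\sigma_0^2\,e_0\otimes e_0+\mathcal G[g^2C^\phi+\kappa^2\nu\otimes\nu]. \tag{8}
$$

*With fixed feedback, $m$ solves Eq 7 with $\nu$ in place of $\nu_N$. Under tight balance, $\nu$ is given by Eq 4, and $m_t$ is determined by $\langle r_t\rangle=\nu_t$. When $\nu_t=0$ we set $m_t=-\infty$, so that $r_t$ and $\phi'(m_t+x_t)$ vanish. In both regimes $\chi(t)=k(t,t)$, where*

$$
k=e_0\otimes e_0+g^2\mathcal G[Pk],\qquad P(t,s)=\langle\phi'(m_t+x_t)\phi'(m_s+x_s)\rangle. \tag{9}
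$$

For $\kappa=g$, Eqs 8 and 9 are the equations of [7], whose replica calculation follows [4]. The dependence on $\kappa$ appears in [12]. A rigorous balanced limit for a different network model is given in [13].

*Proof.* **The limiting dynamics.** Let $\mathcal H$ be the $L^2$ space generated by independent standard Gaussians $\xi,\xi',Z_1,Z_2,\dots$. Let $\mathsf W$ be the isometry that sends an orthonormal basis of $\mathcal H$ to $Z_1,Z_2,\dots$. Its range consists of centered, jointly Gaussian variables independent of $(\xi,\xi')$.

With fixed feedback, we solve the Lipschitz system in Eq 7 on $\mathbb R\times\mathcal H$, with $\mathsf W$ in place of $W$.

Under tight balance, let $\Pi_\nu$ be the metric projection onto the convex set $\{r\ge0:\langle r\rangle=\nu\}$, in $\mathcal H$ or in $\mathbb R^N$. It is 1-Lipschitz. If $r=(m+x)_+$ has mean $\nu$, then $r=\Pi_\nu x$. Indeed, every $r'$ in the set satisfies

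$$
\langle(x-r)(r'-r)\rangle=-\langle(-m-x)_+\,r'\rangle\le0 .
$$

For $\nu'\le\nu$ we have $0\le\Pi_{\nu'}x\le\Pi_\nu x$. The difference has $L^1$ norm $\nu-\nu'$. Its $L^4$ norm is at most $\nu+2\|x\|_4$, because $m\le\nu-\langle x\rangle$. Interpolation gives

$$
\|\Pi_\nu x-\Pi_{\nu'}x\|\le(\nu-\nu')^{1/3}(\nu+2\|x\|_4)^{2/3}. \tag{10}
$$

We solve the Lipschitz equation $\dot x=-x+\mathsf W\Gamma\Pi_{\nu(t)}x$ in $\mathcal H$, with $\nu$ from Eq 4.

In both regimes, $x_t=\sigma_0e^{-t}\xi+\mathsf W\int_0^te_u(t)\Gamma r_u\,du$. This process is Gaussian, satisfies Eq 8, and has $\sigma_t\ge\sigma_0e^{-t}>0$.

**The population rate under tight balance.** Fix $T$. We work on the event $\|W\|_{\rm op}\le3$, $\|\xi\|\le2$, whose probability tends to one. We show that $\nu_N\to\nu$ in $L^2[0,T]$ along any sequence of realizations in this event.

Since $\nu_N\ge m-\|x\|$, we have $\dot m<0$ whenever $m>\|x\|+\sup|I|/J_0$. Hence

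$$
m(t)\le|m_0|+\sup|I|/J_0+\sup_{s\le t}\|x(s)\|.
$$

Also $\|r\|\le m_++\|x\|$. Gronwall's inequality now bounds $m_+$, $\|x\|$ and $\|r\|$ on $[0,T]$, uniformly in $N$.

The function $\mu_N=m/\sqrt K$ satisfies $\dot\mu_N=-\mu_N+I-J_0\nu_N$. Every subsequence has a further subsequence on which $\mu_N\to\mu$ uniformly and $\nu_N\to\hat\nu$ weakly in $L^2$. The limits satisfy $\mu\le0$, $\hat\nu\ge0$ and

$$
e^t\mu(t)=A(t)-M(t),\qquad M(t)=J_0\int_0^te^s\hat\nu(s)\,ds .
$$

Where $\mu(t)<0$, we have $m(t)\to-\infty$ and $\nu_N(t)\le\|x\|^2/|m|\to0$. So $M$ is continuous and nondecreasing, starts at zero, dominates $A$, and increases only where $M=A$. By Skorokhod's reflection lemma [14], these properties force $M(t)=\max_{s\le t}A(s)$. Since $\dot\mu=0$ almost everywhere on $\{\mu=0\}$, the limit $\hat\nu$ agrees almost everywhere with Eq 4.

To obtain strong convergence, we integrate

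$$
\tfrac12\tfrac{d}{dt}\|r\|^2=-\|r\|^2+\langle r\,W\Gamma r\rangle+\sqrt K\,\nu_N(I-J_0\nu_N).
$$

This gives $\int_0^T\nu_N(I-J_0\nu_N)=O(K^{-1/2})$. Therefore $J_0\int\nu_N^2\to\int I\nu=J_0\int\nu^2$. Weak convergence and convergence of norms imply convergence in $L^2$.

**Convergence of the currents.** We use the following case of Theorem 5.4 in [15]. Suppose finitely many vectors are generated from $\xi,\xi'$ by linear combinations, multiplication by $W$, and fixed continuous, polynomially bounded coordinatewise functions. Then their joint empirical moments converge to the moments obtained by the same operations in $\mathcal H$ with $\mathsf W$.

Under tight balance, choose a step $\Delta$. Let $\nu^j$ be the average of $\nu$ on the $j$th time cell, and $\nu^\Delta$ the resulting step function. In $\mathcal H$, run the scheme

$$
x^{j+1}=x^j+\Delta\big(-x^j+\mathsf W[g(r^j-\nu^j)+\kappa\nu^j]\big),\qquad r^j=(m^j+x^j)_+,
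$$

where $m^j$ is chosen so that $\langle r^j\rangle=\nu^j$. The iterates are Gaussian, with variances bounded on $[0,T]$ uniformly in $\Delta$.

Run the same scheme in $\mathbb R^N$, with $W$ and the same constants $m^j,\nu^j$. By the quoted theorem, $\langle r^j\rangle\to\nu^j$, and the limits of $\|x^j\|_4$ are bounded uniformly in $\Delta$. The true network satisfies $\dot x=-x+W\Gamma\Pi_{\nu_N(t)}x$. By Eq 10 and the convergence of $\nu_N$, the linearly interpolated iterates satisfy this equation up to an error whose integrated norm is at most

$$
C_T\Big(\Delta+\int_0^T|\nu^\Delta-\nu|^{1/3}\Big)+o(1).
$$

The same estimate holds in $\mathcal H$. We apply Gronwall's inequality in both spaces, let $N\to\infty$, and then let $\Delta\to0$. Applied to both replicas, this proves convergence of their joint first and second moments.

With fixed feedback, the same comparison applies to the Euler scheme for the Lipschitz system for $(m,x)$, with cell averages of $I$. In either regime, induction shows that the iterates of the two replicas have the same law. The replicas therefore share $m$, $\nu$ and $c$.

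**Separation of replicas.** Let $H_n$ be the monic Hermite polynomials for the standard Gaussian measure, and expand

$$
r_t=\nu_t+\sum_{n\ge1}b_n(t)\frac{H_n(x_t/\sigma_t)}{\sqrt{n!}},\qquad b_1=\sigma\beta,\qquad \sum_{n\ge1}nb_n(t)^2=\sigma_t^2P(t,t)\le\sigma_t^2 .
$$

Let $X,X'$ be centered jointly Gaussian variables with variances $\sigma_t^2,\sigma_s^2$ and covariance $q$. The covariance of $\phi(m_t+X)$ and $\phi(m_s+X')$ is

$$
F_{ts}(q)=\sum_{n\ge1}b_n(t)b_n(s)\Big(\frac q{\sigma_t\sigma_s}\Big)^n,\qquad\text{with}\quad F_{ts}'(q)=\langle\phi'(m_t+X)\phi'(m_s+X')\rangle. \tag{11}
$$

The derivative is continuous on $|q|\le\sigma_t\sigma_s$ and bounded by $1$. The cross-covariance $c^\theta(t,s)=\langle x_tx_s^\theta\rangle$ obeys

$$
c^\theta=\sigma_0^2\cos\theta\;e_0\otimes e_0+\mathcal G[g^2F(c^\theta)+\kappa^2\nu\otimes\nu]. \tag{12}
$$

Consequently $k^\theta=(c-c^\theta)/(\sigma_0^2(1-\cos\theta))$ solves Eq 9 with $P$ replaced by $P^\theta$, the average of $F'$ between $c^\theta$ and $c$. The large-$N$ ratio in Eq 2 is $k^\theta(t,t)$.

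Since $|P^\theta|\le1$, the kernels $k^\theta$ are locally bounded uniformly in $\theta$. Hence $c^\theta\to c$ and $P^\theta\to P$ as $\theta\to0$. Dominated convergence in the Volterra series gives $k^\theta\to k$. ∎

### Bounding heterogeneity by sensitivity

The idea is to compare $c$ with a weakened perturbation equation. For $0\le z\le1$, define

$$
P_z=\beta\otimes\beta+z(P-\beta\otimes\beta),\qquad \mathcal L_zq=g^2\mathcal G[P_zq].
$$

The Volterra series $\mathcal R_z=\sum_{n\ge0}\mathcal L_z^n$ converges locally uniformly on locally bounded kernels. For $u\le t$, put

$$
\chi_z(u,t)=\mathcal R_z[e_u\otimes e_u](t,t)
=e^{-2(t-u)}\sum_{n\ge0}g^{2n}\int_{\substack{u<t_1<\dots<t_n<t\\u<s_1<\dots<s_n<t}}\ \prod_{i=1}^nP_z(t_i,s_i)\,dt_i\,ds_i. \tag{13}
$$

Then $\chi(t)=\chi_1(0,t)$. Let $\mathcal B(y)=\sum_ny^{2n}/(n!)^2$, the modified Bessel function of order zero evaluated at $2y$. For an absolute constant $c_*>0$,

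$$
\chi_0(u,t)=e^{-2(t-u)}\mathcal B\Big(g\int_u^t\beta\Big),\qquad
\frac{c_*e^{2y}}{\sqrt{1+y}}\le\mathcal B(y)\le e^{2y}\quad(y\ge0). \tag{14}
$$

**Lemma 1.** *In either regime and for every $\kappa$, the function $\chi_z$ is nondecreasing in $z$, and*

$$
\sigma_0\sqrt{\chi_0(0,t)}\ \le\ \sigma_t\ \le\ \sigma_0\sqrt{\chi_{1/2}(0,t)}+\kappa\int_0^t|\nu_u|\sqrt{\chi_{1/2}(u,t)}\,du. \tag{15}
$$

*Moreover, for every integer $j\ge2$,*

$$
\chi_{1/2}(u,t)\le\chi_1(u,t)^{1-1/j}\exp\Big(\frac2j\int_u^t\big(g|\beta_s|+g2^{-j/2}-1\big)ds\Big). \tag{16}
$$

*Proof.* The kernel $P-\beta\otimes\beta$ is a covariance, so it is positive semidefinite (PSD). Both $\mathcal G$ and multiplication by a PSD kernel preserve PSD kernels. Hence so does $\mathcal R_z$.

Let $\rho=c/(\sigma\otimes\sigma)$. By Eq 11,

$$
C^\phi-P_0\,c=\sum_{n\ge2}(b_n\otimes b_n)\rho^n,\qquad
P_{1/2}\,c-C^\phi=\sum_{n\ge2}\Big(\frac n2-1\Big)(b_n\otimes b_n)\rho^n .
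$$

Both kernels are PSD. The second statement is a standard refinement of the Gaussian Poincaré inequality, obtained as in [16].

Substituting the first identity into Eq 8 and applying $\mathcal R_0$ gives the lower bound in Eq 15. Substituting the second and applying $\mathcal R_{1/2}$ gives

$$
\sigma_t^2\le\sigma_0^2\chi_{1/2}(0,t)+\kappa^2\mathcal R_{1/2}[w\otimes w](t,t),\qquad w=\int_0^t\nu_ue_u\,du .
$$

The map $v\mapsto\mathcal R_{1/2}[v\otimes v](t,t)$ is a nonnegative quadratic form. The triangle inequality for its square root gives the upper bound.

Expanding in $z$ gives $\chi_z=\sum_nd_nz^n$. Each $d_n$ is a diagonal value of a PSD kernel, so $d_n\ge0$. This proves monotonicity. Hölder's inequality then gives $\chi_{1/2}\le\chi_1^{1-1/j}\chi_{2^{-j}}^{1/j}$. Finally,

$$
|P_z(t,s)|\le(|\beta_t|+\sqrt z)(|\beta_s|+\sqrt z).
$$

Inserting this bound into Eq 13 with $z=2^{-j}$, and using $\mathcal B(y)\le e^{2y}$, proves Eq 16. ∎

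### Strict growth for convex transfer functions

Throughout this subsection, $\phi$ is convex, nondecreasing and not affine, and either $\kappa=0$ or $\nu\ge0$.

**Lemma 2.** *Pointwise, $c\ge0$, $P\ge\beta\otimes\beta\ge0$ and $C^\phi\ge(\beta\otimes\beta)c$. The kernel $\tilde c(t,s)=e^{t+s}c(t,s)$ is nondecreasing in each variable. For $u\le t$,*

$$
\sigma_t^2\ge\sigma_u^2\,\chi_0(u,t),\qquad \chi_1(0,t)\ge\chi_1(0,u)\,\chi_1(u,t). \tag{17}
$$

*Proof.* Since $F(0)=0$ and $0\le F'\le1$, the kernel $C^\phi$ equals $c$ times a bounded nonnegative kernel. Iterating Eq 8 gives $c\ge0$.

Nondecreasing functions of two nonnegatively correlated Gaussians have nonnegative covariance. To see this, condition on one variable and apply Chebyshev's covariance inequality. Applied to $\phi'$, this gives $F'(q)\ge F'(0)=\beta_t\beta_s$ for $q\ge0$, which proves the bounds on $P$ and $C^\phi$.

By Eq 8, $\tilde c$ is a constant plus a double integral of a nonnegative kernel. It is therefore monotone, and for $t,s\ge u$,

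$$
\tilde c(t,s)\ge\tilde c(u,u)+g^2\int_u^t\!\!\int_u^s(\beta\otimes\beta)\,\tilde c .
$$

Iteration gives the first inequality in Eq 17. For the second, keep only those terms of Eq 13 in which equally many $t_i$ and $s_i$ precede $u$. ∎

The next proof adapts the energy–entropy argument for pinning a recurrent random walk; see [17].

**Lemma 3.** *Suppose $0<\sigma_-\le\sigma_t\le\sigma_+$ for all $t$. Suppose $|m_t|\le\bar m$ on a measurable set $\mathcal E$ such that $|\mathcal E\cap[u,t]|\ge3\eta(t-u)$ whenever $t-u\ge L_0$, where $\eta>0$. Then*

$$
\chi_{1/2}(u,t)\le\Lambda e^{-\varepsilon(t-u)}\chi_1(u,t)\qquad(0\le u\le t),
$$

*with $\Lambda,\varepsilon>0$ depending only on $g,\phi,\sigma_\pm,\bar m,\eta$ and $L_0$.*

*Proof.* Monotonicity of $\tilde c$ gives $\rho(t,s)\ge\sigma_-/(e\sigma_+)$ for $|t-s|\le1$. The covariance inequality in Lemma 2 is strict at positive correlation and finite means, because $\phi'$ is not constant. The covariance is also continuous in the means, variances and correlation. By compactness there is $p>0$ such that

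$$
P(t,s)\ge\beta_t\beta_s+p\qquad(t,s\in\mathcal E,\ |t-s|\le1).
$$

Let $T=t-u$ be large. Divide $[u,t]$ into unit blocks and a shorter remainder. Call a block $B$ good if $|B\cap\mathcal E|\ge\eta$. The number $n_{\rm good}$ of good blocks satisfies $3\eta T\le n_{\rm good}+\eta T+1$, so $n_{\rm good}\ge\eta T$. We have

$$
P\ge\beta\otimes\beta+p\sum_{B\text{ good}}\mathbf 1_{B\cap\mathcal E}\otimes\mathbf 1_{B\cap\mathcal E}.
$$

Insert this bound into Eq 13 and expand the product. For each choice of $n$ good blocks, keep the terms in which each chosen block supplies exactly one factor, and all other factors are $\beta\otimes\beta$ with time points in the $n+1$ gaps around the chosen blocks. Different choices give different terms. Each choice contributes at least

$$
e^{-2T}(g^2p\eta^2)^n\prod_{l=0}^n\mathcal B(y_l),\qquad y_l=g\int_{\text{gap }l}\beta .
$$

Since $0\le\beta\le1$, we have $g\int_u^t\beta-gn\le\sum_ly_l\le gT$.

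Take $n=\lceil\vartheta T\rceil$, with $0<\vartheta<\eta/2$ and $T\ge1/\vartheta$. The number of choices is at least $(n_{\rm good}/n)^n\ge(\eta/2\vartheta)^n$. The arithmetic–geometric mean inequality gives $\prod_l(1+y_l)\le(1+g/\vartheta)^{n+1}$. By Eq 14,

$$
\chi_1(u,t)\ge\frac{c_*}{\sqrt{1+g/\vartheta}}\left[\frac{c_*g^2p\eta^3e^{-2g}}{2\vartheta\sqrt{1+g/\vartheta}}\right]^n\exp\Big(2\int_u^t(g\beta-1)\Big).
$$

The bracket diverges as $\vartheta\to0$. Fix $\vartheta$ so that it is at least $e$. Then

$$
\exp\Big(2\int_u^t(g\beta-1)\Big)\le Ce^{-\vartheta T}\chi_1(u,t).
$$

Choose $j\ge2$ with $2g2^{-j/2}\le\vartheta/2$. Eq 16 gives the claim for large $T$, with $\varepsilon=\vartheta/(2j)$. For bounded $T$, use $\chi_{1/2}\le\chi_1$ and increase $\Lambda$. ∎

**Lemma 4.** *Suppose $|\nu|\le\bar\nu$ and, for some $\varepsilon>0$,*

$$
\chi_{1/2}(u,t)\le\Lambda_ue^{-\varepsilon(t-u)}\max\{1,\chi_1(u,t)\}\qquad(0\le u\le t),
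$$

*where $\Lambda_u$ is bounded and equals $\Lambda$ for large $u$. If $\liminf_t\sigma_t>6\kappa\bar\nu\sqrt\Lambda/\varepsilon$, then $\lambda_1\ge\varepsilon/4$.*

*Proof.* Suppose that, at some time $t$, we have $\chi_1(u,t)\le2e^{\varepsilon(t-u)/2}$ for every $u\le t$. Eq 15 then gives

$$
\sigma_t\le4\sqrt{2\Lambda}\,\kappa\bar\nu/\varepsilon+O(e^{-\varepsilon t/4}).
$$

Since $4\sqrt2<6$, this is impossible beyond some time $t_*$.

Hence every $t\ge t_*$ has a predecessor $u<t$ with $\chi_1(u,t)>2e^{\varepsilon(t-u)/2}$. Because $\chi_1(u,t)\le e^{2g(t-u)}$, each such step has length at least $(\ln2)/(2g)$. We follow predecessors until we reach a time $u<t_*$, where $\chi_1(0,u)\ge e^{-2t_*}$. Eq 17 gives $\chi(t)\ge e^{-2t_*}e^{\varepsilon(t-t_*)/2}$. ∎

### Equal row sums

*Proof of Theorem 1.* (a) With $\kappa=0$, Lemma 1 gives

$$
\sigma_t^2\le\sigma_0^2\chi_{1/2}(0,t)\le\sigma_0^2\chi(t). \tag{18}
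$$

For $\theta=\pi/2$, Eq 12 gives $|c^\theta|\le g^2\mathcal G[|c^\theta|]$. Iteration shows that $c^\theta=0$.

(b) Eq 18 gives $\lambda_1\ge0$. If the stated upper limit is below $1$, choose $j\ge2$ and $\zeta>0$ such that $\int_0^t(g|\beta|+g2^{-j/2}-1)\le-\zeta t$ for large $t$. Eqs 16 and 18 give $\lambda_1\ge\zeta/(j-1)$. If $\phi$ is nondecreasing and $\sigma$ is bounded, the lower bounds in Eqs 14 and 15 give $g\int_0^t\beta\le t+O(\ln t)$.

(c) The function $\sigma$ is continuous and positive, so the hypothesis bounds it away from zero. Lemma 3 applies with $\mathcal E=[0,\infty)$. Together with the first inequality in Eq 18, it gives $\lambda_1\ge\varepsilon/2$. ∎

### Periodic input under tight balance

For threshold-linear units, put $a_t=-m_t/\sigma_t\in(-\infty,\infty]$. Then

$$
\langle(Z-a_t)_+\rangle=\nu_t/\sigma_t,\qquad\beta_t=\Pr(Z>a_t). \tag{19}
$$

We first check that the duty cycle is well defined. Let $I$ have period $T_0$, and let $v$ be the periodic solution of $\dot v=-v+I$. Then $A(t)=e^tv(t)-v(0)$, so the record times of $A$ are those of $e^tv(t)$. Consider $t\ge T_0$.

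- If $\max v>0$, the running maximum of $e^sv(s)$ is attained in $[t-T_0,t]$.
- If $\max v=0$, the record times are the zeros of $v$.
- If $\max v<0$, there are no record times.

In each case, $\nu$ is periodic on $[T_0,\infty)$.

*Proof of Theorem 2.* (a) Both $P$ and $P^\theta$ lie between $0$ and $\mathbf 1_{\nu>0}\otimes\mathbf 1_{\nu>0}$. The Volterra series therefore bounds $\chi(t)$ and $k^\theta(t,t)$ by $Ce^{2(gD-1)t}$. This proves the first two claims.

If $\kappa=0$ and $gD<1$, Theorem 1 gives $\sigma_t\to0$. By Eq 19, $\beta_t\to1$ along $\{\nu>\delta\}$ for every $\delta>0$, while $\beta_t=0$ on $\{\nu=0\}$. Thus $t^{-1}\int_0^t\beta\to D$. The inequality $\chi_1\ge\chi_0$ and Eq 14 give $\lambda_1\ge gD-1$.

(b) We restrict to $\kappa\le1$. All constants below are independent of $\kappa$. Let $\bar\nu=\sup\nu$. Choose $\delta,\zeta>0$ so that the set $\mathcal E=\{\nu>\delta\}$ occupies a fraction $D'$ of the period with $g(1-\zeta)D'>1$. Then

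$$
|\mathcal E\cap[u,t]|\ge D'(t-u)-C\qquad(0\le u\le t). \tag{20}
$$

We first bound $\sigma$ above. By Eq 19, $\|r_t\|/\sigma_t=\|(Z-a_t)_+\|$ tends to zero as $\sigma_t\to\infty$, uniformly in $\nu_t\le\bar\nu$. The equation in $\mathcal H$ gives $\dot\sigma\le-\sigma+g\|r\|+\bar\nu$. The right side is negative for large $\sigma$, so $\sigma_t\le\sigma_+$.

We next bound $\sigma$ below. By Eq 19, there is $\sigma_*\in(0,\sigma_0)$ such that $\beta_t\ge1-\zeta$ whenever $t\in\mathcal E$ and $\sigma_t\le\sigma_*$. If $\sigma_t<\sigma_*$, let $u$ be the last earlier time at which $\sigma_u=\sigma_*$. Eqs 14, 17 and 20 give

$$
\sigma_t^2\ge\sigma_*^2\,c_*e^{-2gC}\,\frac{e^{2(g(1-\zeta)D'-1)(t-u)}}{\sqrt{1+g(t-u)}} .
$$

The right side has a positive infimum over $t-u\ge0$. Hence $\sigma_t\ge\sigma_->0$ for all $t$.

On $\mathcal E$, the ratio $\nu_t/\sigma_t$ lies in $[\delta/\sigma_+,\bar\nu/\sigma_-]$, so $m_t$ is bounded there. Lemma 3 supplies $\Lambda$ and $\varepsilon$ independent of $\kappa$. Lemma 4 then gives $\lambda_1\ge\varepsilon/4$ whenever $\kappa\le1$ and $6\kappa\bar\nu\sqrt\Lambda<\varepsilon\sigma_-$. ∎

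*Proof of Corollary 1.* If $\alpha\le I_0$, then $D=1$ and Theorem 2(b) applies. Otherwise, let $t_1$ be the first downward zero crossing of $I$, which is a record time of $A$. We have

$$
I(t_1+s)=I_0(1-\cos2\pi fs)-\sqrt{\alpha^2-I_0^2}\,\sin2\pi fs .
$$

On $[0,1/f]$, the function $Y(l)=\int_0^le^sI(t_1+s)\,ds$ first decreases and then increases. It is positive at $1/f$, since $\int_0^{1/f}e^s\sin2\pi fs\,ds<0$. Its unique positive zero in this interval is therefore the length $(1-D)/f$ of each silent episode.

It follows that $gD-1$ has the sign of

$$
Y(\ell)=I_0U-\sqrt{\alpha^2-I_0^2}\,V .
$$

Since $U>0$, Theorem 2 gives the result. ∎

### Independent couplings at large gain

*Proof of Theorem 3.* By positive homogeneity we may assume $\sup\nu=1$. Put $\delta=g^{-\gamma}$. Every requirement below that $g$ be large depends only on $L$. The plan is to show that $\sigma$ becomes much larger than the row-sum drive, which is at most $g$, and then to apply Lemma 4.

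**A first lower bound.** For large $g$ and $t$, the last term of Eq 8 and Eq 6 give $\sigma_t\ge g\delta e^{-L}\ge g^{3/4}$. As $a\to\infty$,

$$
\ln\langle(Z-a)_+\rangle\sim\ln\Pr(Z>a)\sim-a^2/2. \tag{21}
$$

By Eq 19, it follows that $a_t\ge\sqrt{\ln g}$. Let $n=\lfloor2\gamma\ln g\rfloor$, which is at least $2$ for large $g$. Then $a_t^2\ge32e^{2L}n$.

**Amplification by the nonlinearity.** Let $\varphi$ be the standard Gaussian density. When $\nu_t>0$, two integrations by parts give

$$
b_n(t)=\sigma_tH_{n-2}(a_t)\varphi(a_t)/\sqrt{n!}.
$$

The zeros of $H_{n-2}$ lie in $[-2\sqrt n,2\sqrt n]$, so $H_{n-2}(a_t)\ge(a_t/2)^{n-2}$. Also,

$$
\nu_t=\sigma_t\int_0^\infty y\,\varphi(a_t+y)\,dy\le\sigma_t\varphi(a_t)/a_t^2 .
$$

Combining these bounds with $n!\le n^n$ gives

$$
b_n(t)\ge\nu_t\big(a_t^2/4n\big)^{n/2}\ge8^{n/2}e^{nL}\nu_t .
$$

The inequality $b_n(t)\ge8^{n/2}e^{nL}\nu_t$ also holds when $\nu_t=0$, since both sides vanish.

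On the square $[t,t+L]^2$, monotonicity of $\tilde c$ gives

$$
\rho\ge\frac{\tilde c(t,t)}{\tilde c(t+L,t+L)}=e^{-2L}\frac{\sigma_t^2}{\sigma_{t+L}^2}.
$$

Now evaluate Eq 8 at $(t+L,t+L)$. Since $C^\phi\ge0$ pointwise, we may restrict the integral to this square. Since every term in the Hermite expansion of $C^\phi$ is PSD, we may then keep only the $n$th. Using Eq 6, we obtain

$$
\sigma_{t+L}^2\ge S^2\Big(\frac{\sigma_t}{\sigma_{t+L}}\Big)^{2n},\qquad S=g\delta e^{-L}8^{n/2}\ge e^{-L-1}g^{1+\gamma}.
$$

Equivalently, $\ln(\sigma_{t+L}/S)\ge\frac n{n+1}\ln(\sigma_t/S)$. Iterating gives $\liminf_t\sigma_t\ge S$.

**Growth of perturbations.** Eventually $\nu_t/\sigma_t\le2/S$. By Eqs 19 and 21, for large $g$ there is a time $t_1$ after which

$$
\beta_t\le g^{-1-\gamma/2}\le1/(4g).
$$

Take $j=\lceil\log_2(16g^2)\rceil$, so that $g2^{-j/2}\le1/4$. For $u\ge t_1$, Eq 16 gives

$$
\chi_{1/2}(u,t)\le e^{-(t-u)/j}\max\{1,\chi_1(u,t)\}.
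$$

For $u<t_1$, the same bound holds with an extra factor $e^{2gt_1/j}$. Since $S>6gj$ for large $g$, Lemma 4 applies with $\Lambda=1$ and $\varepsilon=1/j$. Therefore $\lambda_1\ge1/(4j)\ge1/(12\ln g)$ for large $g$. ∎

*Proof of Corollary 2.* Put $\omega=2\pi f$. The periodic solution $v$ of $\dot v=-v+I$ is a sinusoid with mean $I_0$ and amplitude $\alpha/\sqrt{1+\omega^2}$. After the first period, the function

$$
\mu(t)=v(t)-e^{-t}\max_{0\le s\le t}e^sv(s)
$$

is periodic and satisfies $v-\mu\ge v_+$. It also solves $\dot\mu=-\mu+I-J_0\nu$, as in the proof of Proposition 1. Averaging over one period gives

$$
J_0f\int_t^{t+1/f}\nu=f\int_t^{t+1/f}(v-\mu)\ge\max\Big\{I_0,\frac{\alpha}{\pi\sqrt{1+\omega^2}}\Big\}\ge\frac{I_0+\alpha}{1+\pi\sqrt{1+\omega^2}} .
$$

Since $J_0\sup\nu\le I_0+\alpha$, Eq 6 holds with $L=1/f$ whenever $g^\gamma\ge f(1+\pi\sqrt{1+\omega^2})$. This condition involves neither $I_0$ nor $\alpha$, and Theorem 3 applies. ∎
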